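\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\one}{\mathbf 1}

\title{Sharp Detection of Diagonal Anisotropy with Unknown Axis\\
from a Single Realisation of a Spherical Random Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cosmology, the isotropy of a spherical random field has to be judged from one
map. Khan and Olenko recently constructed tests of isotropy that are consistent
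against fixed diagonally anisotropic alternatives with a known axis. This paper
removes the assumption that the axis is known and determines the smallest
anisotropy that can be detected from $L$ multipoles. For modulation functions of
Sobolev smoothness $s\ge3/4$, the detection boundary has order
$(L^{-4}\log L)^{s/(4s+1)}$, and its exact constant is found. For $1/2<s<3/4$,
the order changes to $L^{-s}$. One test attains all these boundaries. It uses
neither the axis, the angular power spectrum nor the parameters of the Sobolev
ball, and its level is guaranteed in finite samples. For a known axis and
$s>3/4$, the exact limit of the minimax power is also obtained. It shows that the
logarithmic factor is the cost of the unknown axis.
\end{abstract}

\noindent\textbf{Keywords:} Spherical Random Fields, Isotropy Test, Preferred
Axis, Minimax Testing, Adaptation

\section{Introduction}\label{sec1}

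Random fields on the sphere are used to describe global data in cosmology and the
geosciences, see \citet{MP}. They are usually assumed to be isotropic. For the
cosmic microwave background (CMB), this assumption must be checked from a single
realisation, and the only available asymptotic regime is a growing number $L$ of
multipoles.

Several reported CMB anomalies involve a preferred axis. The axis is not supplied
by theory. It is found by maximising a statistic over all directions
\citep{deO,LM}. The significance of features selected from the data in this way
is hard to assess \citep{Bennett}. A test should therefore account for the search,
and one would like to know how much sensitivity the search costs.

Diagonal anisotropy, studied by \citet{DKO}, is a natural model of a preferred
axis. In suitable coordinates the harmonic coefficients stay uncorrelated, but
their variances change with the azimuthal order. \citet{KO} considered variances
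of the form $C_\ell\,g(m/\ell)$ and proposed score and CUSUM tests of the
constancy of $g$. They derived the null limits, gave exact Monte Carlo
calibrations and proved consistency against fixed alternatives. Their results
require the axis to be chosen before the data are seen. They do not say how small
a modulation can be detected.

This paper solves the testing problem for an unknown axis. We construct one test
that keeps the finite-sample level and the consistency against every continuous
alternative. We find its detection boundary over Sobolev balls, and prove that no
test can do better. For smoothness $s\ge3/4$ the upper and lower bounds have the
same constant. We also find the exact minimax power in the known-axis setting of
\citet{KO}. Section~\ref{sec2} contains the required harmonic analysis.
Section~\ref{sec3} describes the model, related work and the results, which are
proved in Section~\ref{sec4}.

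\section{Theoretical background}\label{sec2}

This section fixes the notation and compares the harmonic decompositions attached
to two different axes.

Let $T$ be a real zero-mean Gaussian field on $\mathbb S^2$, and let
$T_\ell=\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m}$ be its component of degree
$\ell$. It is a random vector in the Euclidean space $\mathcal H_\ell$ of real
spherical harmonics of that degree, which has dimension $n_\ell:=2\ell+1$.

We use the following standard facts, see \citet{VMK}. The rotation by an angle $a$
about a unit vector $v$ acts on the complexification of $\mathcal H_\ell$ as
$e^{-iaJ_v}$. The angular-momentum operator $J_v=-J_{-v}$ is Hermitian, with
simple eigenvalues $m=-\ell,\dots,\ell$. Its eigenvectors are the spherical
harmonics in coordinates with pole $v$. In the eigenbasis of $J_z$, the nonzero
entries of $J_y$ are in positions $(m,m+1)$ and $(m+1,m)$, and have squared
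modulus $(\ell(\ell+1)-m(m+1))/4$. A rotation by $\omega\in[0,\pi]$ has trace
\begin{equation}\label{char}
\chi_\ell(\omega)=\frac{\sin(n_\ell\omega/2)}{\sin(\omega/2)}.
\end{equation}
The product of rotations by $a$ about $v$ and by $a'$ about $v'$ has the angle
$\omega$ given by
\begin{equation}\label{comp}
\cos\frac\omega2=\Bigl|\cos\frac a2\cos\frac{a'}2
-(v\cdot v')\sin\frac a2\sin\frac{a'}2\Bigr|.
\end{equation}

The angle between two axes is $\beta(v,v'):=\arccos|v\cdot v'|\in[0,\pi/2]$. We
write $|\cdot|$ for Euclidean norms, $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the
operator and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2[0,1]$. The
letter $C$ without a subscript denotes constants that may change from line to
line. For a real even function $h$, the operator $h(J_v/\ell)$ is real and
symmetric on $\mathcal H_\ell$, and
\[
\|h\|_{(\ell)}^2:=\|h(J_v/\ell)\|_\F^2=\sum_{m=-\ell}^{\ell}h(m/\ell)^2 .
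\]

Put
\[
\phi_k(x):=\sqrt2\cos(\pi kx),\qquad
h_c:=\sum_{k=1}^Kc_k\phi_k,\quad c\in\mathbb R^K .
\]
The cosine basis is chosen because $\phi_k(J_v/\ell)$ is a linear combination of
two rotations. The Cauchy--Schwarz inequality, applied to the coefficients of
$h_c$ and of $h_c^p$, gives
\begin{equation}\label{nik}
\|h_c\|_\infty\le\sqrt{2K}\,|c|,\qquad
\|h_c\|_\infty^{2p}\le(2pK+1)\int_0^1h_c^{2p}(x)\,dx,\quad p\in\mathbb N .
\end{equation}

\begin{lemma}\label{lem1}
For all $\ell,K\ge1$, $c\in\mathbb R^K$ and $v,v'\in\mathbb S^2$,
\begin{gather}
\bigl|\,\|h_c\|_{(\ell)}^2-2\ell|c|^2\bigr|\le8K|c|^2,\label{gram}\\
\|h_c(J_v/\ell)-h_c(J_{v'}/\ell)\|_\F\le\pi K\beta(v,v')\sqrt{\ell+1}\,|c|.
\label{lip}
\end{gather}
If $K<\ell$ and $c'\in\mathbb R^K$, then
\begin{equation}\label{orth}
\sum_{m=-\ell}^{\ell}h_c(m/\ell)=h_c(1),\qquad
\sum_{m=-\ell}^{\ell}(h_ch_{c'})(m/\ell)=2\ell\,c\T c'+h_c(1)h_{c'}(1).
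\end{equation}
\end{lemma}

\begin{proof}
The indices $-\ell<m\le\ell$ form a full period. Hence
\[
\sum_{m=-\ell}^{\ell}(\phi_j\phi_k)(m/\ell)
=2\ell\bigl(\one\{2\ell\mid j-k\}+\one\{2\ell\mid j+k\}\bigr)+\phi_j(1)\phi_k(1),
\]
and $\sum_m\phi_k(m/\ell)=\phi_k(1)$ for $1\le k<\ell$. This gives \eqref{orth},
and also \eqref{gram} for $K<\ell$. For $K\ge\ell$, the displayed $K\times K$
matrix is positive semidefinite and its absolute row sums are at most
$4\ell(K/(2\ell)+1)+2K\le8K$. So \eqref{gram} holds in this case too.

As $h_c$ is even, we may suppose in \eqref{lip} that $v$ is the $z$-axis and that
$v'$ is its rotation by $\beta=\beta(v,v')$ about the $y$-axis. Differentiating
$e^{-iaJ_y}h_c(J_z/\ell)e^{iaJ_y}$ in $a$ bounds the left side by
$\beta\|[J_y,h_c(J_z/\ell)]\|_\F$. The squared norm of this commutator is at most
\[
\frac{\ell(\ell+1)}2\sum_{m=-\ell}^{\ell-1}
\Bigl(h_c\bigl(\tfrac{m+1}\ell\bigr)-h_c\bigl(\tfrac m\ell\bigr)\Bigr)^2
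\le(\ell+1)\|h_c'\|^2\le(\ell+1)\pi^2K^2|c|^2 .\qedhere
\]
\end{proof}

By \eqref{lip}, axes much closer than $1/K$ are almost interchangeable. The next
lemma shows that axes slightly further apart than $1/K$ are already almost
orthogonal. Define the $K\times K$ matrix $B(v,v')$ by
\[
B_{jk}(v,v'):=\sum_{\ell=1}^L\tr\bigl(\phi_j(J_v/\ell)\phi_k(J_{v'}/\ell)\bigr).
\]

\begin{lemma}\label{lem2}
If $2\le K\le L$, then, with an absolute constant $C$,
\[
\|B(v,v)-L^2I\|_\op\le CKL,\qquad
\|B(v,v')\|_\F^2\le\frac{CL^4\log K}{\beta(v,v')} .
\]
\end{lemma}

\begin{proof}
The first bound follows by summing \eqref{gram} over $\ell$.

Let $B^{(\ell)}_{jk}$ be the $\ell$th summand of $B_{jk}(v,v')$, and let
$\beta=\beta(v,v')$. Suppose first that $0\le j,k\le\ell$, where $\phi_0=\sqrt2$,
and put $a=\pi j/\ell$, $a'=\pi k/\ell$. Then $B^{(\ell)}_{jk}$ is half the sum of
the traces of the four products of a rotation by $a$ about $\pm v$ and a rotation
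by $a'$ about $\pm v'$. For each of them, \eqref{comp} and the Cauchy--Schwarz
inequality give
\[
\cos\frac\omega2\le\cos\frac{a-a'}2,\qquad
\cos^2\frac\omega2\le1-\sin^2\frac{a'}2\,\sin^2\beta .
\]
Hence $\sin(\omega/2)\ge\max(|j-k|,k\sin\beta)/\ell$. By \eqref{char} and
$|\chi_\ell|\le n_\ell$,
\[
|B^{(\ell)}_{jk}|\le\frac{C\ell}{1+|j-k|+k\beta},\qquad
\sum_{j,k=0}^{\min(\ell,K)}|B^{(\ell)}_{jk}|^2
\le\sum_{k=0}^K\frac{C\ell^2}{1+k\beta}\le\frac{C\ell^2\log K}\beta .
\]
For general $k\le K$ one has $\phi_k(J_v/\ell)=\phi_{k^*}(J_v/\ell)$, where
$k^*=\operatorname{dist}(k,2\ell\mathbb Z)\le\min(\ell,K)$. Each value of $k^*$
occurs at most $2+K/\ell$ times. Thus
$\|B^{(\ell)}\|_\F\le C(\ell+K)(\log K/\beta)^{1/2}$, and it remains to sum over
$\ell\le L$.
\end{proof}

\section{Structured model with an unknown axis}\label{sec3}

Much of the literature on preferred directions concerns parametric alternatives.
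Quadratic estimators of direction-dependent spectra were developed by \citet{PK}.
\citet{MEC} used such estimators to obtain an approximate posterior distribution
of the axis. Omnibus procedures include the bipolar power spectrum of \citet{HS},
which can be expressed through the characters \eqref{char} (see also
\citealp{VMTS}), and the test of \citet{SGR}, which uses replicates in time. These
works do not give minimax detection boundaries.

We take the semiparametric model of \citet{KO} and make its axis a parameter.

\begin{definition}
Let $g$ be a positive, even, continuous function on $[-1,1]$ with $\int_0^1g=1$.
The field has \emph{modulation $g$ about the axis $v$} if $T_1,T_2,\dots$ are
independent and
\[
T_\ell\sim\mathcal N\bigl(0,\,C_\ell\,g(J_v/\ell)\bigr),\qquad C_\ell>0 .
\]
\end{definition}

In coordinates with pole $v$, this means that
$\E(a_{\ell m}\overline{a_{\ell'm'}})=C_\ell g(m/\ell)\delta_{\ell\ell'}\delta_{mm'}$.
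Isotropy is the hypothesis $H_0:g\equiv1$, and $\Pp_0,\E_0$ refer to it. The data
are $T_1,\dots,T_L$, and $C_1,\dots,C_L$ are arbitrary unknown positive numbers.

\begin{definition}
For $s>1/2$ and $R,\rho>0$, let $\mathcal G(\rho)=\mathcal G(s,R,\rho)$ be the set
of positive functions
\[
g=1+f,\quad f=\sum_{k\ge1}\theta_k\phi_k,\qquad\text{with}\quad
\sum_{k\ge1}k^{2s}\theta_k^2\le R^2,\quad\|f\|\ge\rho .
\]
Fix $\alpha\in(0,1)$. A test has level $\alpha$ if its rejection probability under
$H_0$ is at most $\alpha$ for every spectrum. Its \emph{guaranteed power at
distance $\rho$} is the infimum of its power over $g\in\mathcal G(\rho)$, all axes
and all spectra. The supremum of this quantity over all, possibly randomised,
tests of level $\alpha$ is denoted by $\Pi_L(\rho)$. The same supremum with a
fixed known axis is denoted by $\Pi^{\rm kn}_L(\rho)$.
\end{definition}

The smoothness constraint is a Sobolev ball for the $2$-periodic extension of $g$.
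For $s=1$ it reads $\|g'\|\le\pi R$. The condition $s>1/2$ ensures that the values
$g(m/\ell)$ are well defined.

Put
\begin{equation}\label{Ku}
K_\rho:=\Bigl(\frac{R\sqrt{4s+1}}{\rho}\Bigr)^{1/s},\qquad
u_L(\rho):=\Bigl(\frac{2s+1}{4(4s+1)}\,\frac{L^4\rho^4}{K_\rho}\Bigr)^{1/2},
\end{equation}
and let $\rho_L^*$ solve $u_L(\rho)^2=16(4s+1)^{-1}\log L$. Explicitly,
\begin{equation}\label{rho}
\rho_L^*=\bigl(R\sqrt{4s+1}\bigr)^{1/(4s+1)}
\Bigl(\frac{64\log L}{(2s+1)L^4}\Bigr)^{s/(4s+1)} .
\end{equation}

\begin{theorem}[Unknown axis]\label{th1}
The test $\psi_L$ constructed in Section~\ref{sec42} depends only on $L$ and
$\alpha$, and has level $\alpha$ for every $L\ge16$. For every $R>0$, the
following statements hold as $L\to\infty$.
\begin{enumerate}
\item[(a)] Let $s\ge3/4$ and $\varepsilon\in(0,1)$. The guaranteed power of
$\psi_L$ at distance $(1+\varepsilon)\rho_L^*$ tends to one, whereas
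$\Pi_L((1-\varepsilon)\rho_L^*)\to\alpha$.
\item[(b)] Let $1/2<s<3/4$. There are $a_1,a_2>0$, depending on $s$ and $R$, such
that the guaranteed power of $\psi_L$ at distance $a_2L^{-s}$ tends to one,
whereas $\Pi_L(a_1L^{-s})=\Pi_L^{\rm kn}(a_1L^{-s})=\alpha$ for large $L$.
\item[(c)] For every fixed nonconstant modulation $g$, the power of $\psi_L$ tends
to one uniformly in the axis and the spectrum.
\end{enumerate}
\end{theorem}

\begin{theorem}[Known axis]\label{th2}
Let $s>3/4$, $R>0$ and $u_L(\rho_L)\to u\in(0,\infty)$. Then
\[
\Pi_L^{\rm kn}(\rho_L)\to\Phi(u-z_\alpha),
\]
where $\Phi$ is the standard normal distribution function and
$\Phi(z_\alpha)=1-\alpha$. The limit is attained by the test based on the
statistic $S_{K,s}(v)$ in \eqref{S} with $K\sim K_{\rho_L}$. This statistic is
asymptotically standard normal under $H_0$.
\end{theorem}

\begin{remark}
For $s>3/4$, ignorance of the axis multiplies the separation rate by
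$(\log L)^{s/(4s+1)}$. Ignorance of $s$, $R$ and the spectrum then costs nothing
more, even in the constant. Indeed, all lower bounds are proved with these
quantities known. In Gaussian white noise, by contrast, adaptation to $s$ changes
the rate \citep{Spok}, and adaptation to $R$ alone already prevents exact
minimaxity \citep{JN}.
\end{remark}

\begin{remark}
The weights, the Gaussian prior and the form of $u_L$ used below are those of
\citet{Erm} for white noise, see also \citet{IS}. Weighted U-statistics were used
for sharp covariance testing by \citet{BZ}. The closest analogue of
Theorem~\ref{th1}(a) is the detection of smooth signals in a few of many
independent channels \citep{IL,GI}. Here the axes form a continuum and all of them
use the same data. Lemmas~\ref{lem1} and~\ref{lem2} are what identifies their
effective number, $K_\rho^{2+o(1)}$.
\end{remark}

\section{Testing isotropy with an unknown axis}\label{sec4}

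This section first studies a score statistic for one trial axis, then maximises it
over the axes, and finally proves the lower bounds.

\subsection{Weighted score test}\label{sec41}

\noindent\textbf{Construction of the statistic.}
Let $2\le K\le L/2$. In this subsection $\ell$ and $\ell'$ range over
$K+1,\dots,L$, and
\[
M:=\sum_\ell2\ell=(L-K)(L+K+1)\ge3L^2/4 .
\]
Let $a_{\ell m}(v)$ be the harmonic coefficients in coordinates with pole $v$.
Define $\zeta_\ell=\zeta_\ell(v)\in\mathbb R^K$ by
\[
\zeta_{\ell k}:=\frac{n_\ell}{|T_\ell|^2}\sum_{m=-\ell}^{\ell}
|a_{\ell m}(v)|^2\phi_k(m/\ell)-\phi_k(1).
\]
This is twice the contribution of degree $\ell$ to the score vector of \citet{KO},
for the cosine basis and the axis $v$. Its law does not depend on $C_\ell$. For
$c\in\mathbb R^K$,
\[
c\T\zeta_\ell=n_\ell\frac{T_\ell\T AT_\ell}{|T_\ell|^2},\qquad
A=A_\ell(c,v):=h_c(J_v/\ell)-\frac{h_c(1)}{n_\ell}I .
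\]
By \eqref{nik} and \eqref{orth},
\begin{equation}\label{A}
\tr A=0,\qquad\|A\|_\op\le2\|h_c\|_\infty,\qquad
0\le\|A\|_\F^2-2\ell|c|^2\le\|h_c\|_\infty^2\le2K|c|^2 .
\end{equation}
For $t\ge1/2$, let $w_k:=1-(k/K)^{2t}$ and $W:=\operatorname{diag}(w_1,\dots,w_K)$.
Then $K/8\le|w|^2\le K$. The statistic is
\begin{equation}\label{S}
S=S_{K,t}(v):=\frac1{2\sqrt2\,M|w|}\sum_{\ell\ne\ell'}\zeta_\ell\T W\zeta_{\ell'} .
\end{equation}

\medskip\noindent\textbf{Tail of the null distribution.}
The constant in \eqref{rho} requires a Gaussian tail bound with the correct
exponent, valid for $K$ almost as large as $L$.

\begin{lemma}\label{lem3}
There are absolute constants $C$ and $K_0$ such that, for $K_0\le K\le L/2$,
$t\ge1/2$ and $1\le x\le\log K$,
\[
\Pp_0\bigl(S>(1+C\delta)x\bigr)\le4e^{-x^2/2},\qquad
\delta:=\sqrt{K/L}+K^{-1/3}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be standard Gaussian in $\mathcal H_\ell$. Since $|Z|$ and $Z/|Z|$ are
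independent, $c\T\zeta_\ell$ has the null law of $\E(Z\T AZ\mid Z/|Z|)$, and its
second moment is $2n_\ell\|A\|_\F^2/(n_\ell+2)$. With Jensen's inequality and
\eqref{A}, this yields
\begin{equation}\label{null}
\E_0\zeta_{\ell k}^2\ge4\ell-4,\qquad\E_0\zeta_{\ell k}^4\le C\ell^2,\qquad
\log\E_0e^{c\T\zeta_\ell}\le\frac{\|A\|_\F^2}{1-2\|A\|_\op},
\end{equation}
where the last bound requires $\|A\|_\op<1/2$. Put
$Y:=(2M)^{-1/2}\sum_\ell\zeta_\ell$. If $\|h_c\|_\infty\le L/8$, then
\begin{equation}\label{mgf}
\log\E_0e^{c\T Y}\le\frac{M|c|^2+L\|h_c\|_\infty^2}{2M(1-4\|h_c\|_\infty/L)}
\le\frac{|c|^2}2\Bigl(1+\frac{8\|h_c\|_\infty}L\Bigr)+\frac{2\|h_c\|_\infty^2}L .
\end{equation}

\emph{Step 1: truncation.} For a unit vector $c_0$ and $c=\sqrt Kc_0/8$, the bound
\eqref{mgf} applies and is at most $K$. Hence
$\Pp_0(c_0\T Y>32\sqrt K)\le e^{-3K}$. The unit sphere of $\mathbb R^K$ has a
$1/2$-net with at most $5^K$ points. So the event
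$\mathcal E:=\{|Y|\le64\sqrt K\}$ satisfies
$\Pp_0(\mathcal E^c)\le e^{-K}\le e^{-x^2/2}$.

\emph{Step 2: the quadratic form.} We linearise it by a Gaussian integral, as in
\citet{HKZ}, but restrict the integral to a set where \eqref{mgf} is accurate. Let
$\lambda:=\sqrt2x/|w|\le4x/\sqrt K$, and let $c\sim\mathcal N(0,\lambda W)$ be
independent of the data. Put
$\mathcal B:=\{c:\|h_c\|_\infty\le\kappa x\sqrt K\}$. For fixed $y\in\mathbb R^K$,
\[
\E\bigl(e^{c\T y}\one\{c\in\mathcal B\}\bigr)
=e^{\lambda y\T Wy/2}\,\Pp(c+\lambda Wy\in\mathcal B).
\]
If $|y|\le64\sqrt K$, then \eqref{nik} gives
\[
\|h_{\lambda Wy}\|_\infty\le Cx\sqrt K,\qquad
\E\|h_c\|_\infty^4\le3(4K+1)(2\lambda K)^2\le Cx^2K^2 .
\]
So the last probability is at least $1/2$ for a large absolute constant $\kappa$.
For $K\ge K_0$, the bound \eqref{mgf} applies on $\mathcal B$. With
$\lambda':=\lambda(1+8\kappa x\sqrt K/L)<1/2$, Fubini's theorem gives
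\[
\E_0\bigl(e^{\lambda Y\T WY/2}\one_{\mathcal E}\bigr)
\le2e^{2\kappa^2x^2K/L}\prod_k(1-\lambda'w_k)^{-1/2}
\le2\exp\Bigl(\frac{Cx^2K}L+\frac{\lambda'}2\tr W
+\frac{\lambda'^2|w|^2}{4(1-\lambda')}\Bigr).
\]
Here $(\lambda'-\lambda)\tr W\le Cx^2K/L$ and $\lambda^2|w|^2/4=x^2/2$. Both
$\lambda'$ and $\lambda'/\lambda-1$ are at most $CK^{-1/3}$. Thus
$S':=(Y\T WY-\tr W)/(\sqrt2|w|)$ satisfies
$\E_0(e^{xS'}\one_{\mathcal E})\le2e^{(1+C\delta)x^2/2}$. By Markov's inequality,
\[
\Pp_0\bigl(\{S'>(1+C\delta)x\}\cap\mathcal E\bigr)\le2e^{-x^2/2}.
\]

\emph{Step 3: the diagonal terms.} We have $S=S'+(\tr W-V)/(\sqrt2|w|)$, where
$V=\sum_\ell V_\ell$ and $V_\ell:=\zeta_\ell\T W\zeta_\ell/(2M)\ge0$. By
\eqref{null}, $\E_0V\ge\tr W-2$ and $\sum_\ell\E_0V_\ell^2\le CK^2/L$. The $V_\ell$
are independent, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Therefore
\[
\Pp_0(V<\E_0V-y)\le\exp\Bigl(-\frac{y^2}{2\sum_\ell\E_0V_\ell^2}\Bigr),\qquad y>0 .
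\]
Taking $y=CxK/\sqrt L$ shows that $S\le S'+C\delta x$ outside an event of
probability at most $e^{-x^2/2}$. Adding the three probabilities completes the
proof.
\end{proof}

\medskip\noindent\textbf{Behaviour under the alternative.}
Let the field have modulation $g=1+f$ about an axis $v_0$, which may differ from
$v$. Let $\mu_\ell$ and $\Sigma_\ell$ be the mean and covariance matrix of
$\zeta_\ell(v)$. Put $\xi_\ell:=\zeta_\ell-\mu_\ell$ and
$\bar g_\ell:=n_\ell^{-1}\sum_mg(m/\ell)$. Then $S=\E S+S^{(1)}+S^{(2)}$, where
\[
\E S=\frac{\sum_{\ell\ne\ell'}\mu_\ell\T W\mu_{\ell'}}{2\sqrt2M|w|},\qquad
S^{(1)}:=\frac{\sum_{\ell\ne\ell'}\xi_\ell\T W\mu_{\ell'}}{\sqrt2M|w|},\qquad
S^{(2)}:=\frac{\sum_{\ell'<\ell}\xi_\ell\T W\xi_{\ell'}}{\sqrt2M|w|}.
\]

\begin{lemma}\label{lem4}
Suppose that $g\le G$, that $\bar g_\ell\ge1/2$ for all $\ell>K$, and that
$K\ge K_0(G)$. Let $|c|=1$ and
$\nu:=\tr\bigl(A_\ell(c,v)f(J_{v_0}/\ell)\bigr)/\bar g_\ell$. Then, with constants
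depending only on $G$,
\begin{gather}
|c\T\mu_\ell-\nu|\le C(1+|\nu|/\sqrt\ell),\qquad|\mu_\ell|\le C\ell,\label{mean}\\
\Var S^{(1)}\le CK^{-1}\max_\ell|\mu_\ell|^2,\qquad\Var S^{(2)}\le C.\label{var}
\end{gather}
Moreover, $S^{(2)}\Rightarrow\mathcal N(0,1)$ along every sequence of parameters
with $K\to\infty$, $K/L\to0$ and $\|f\|_\infty\to0$.
\end{lemma}

\begin{proof}
Let $\Gamma:=g(J_{v_0}/\ell)/\bar g_\ell$ and $X\sim\mathcal N(0,\Gamma)$. Then
$c\T\zeta_\ell$ has the law of $Q(1+r)$, where $Q:=X\T AX$ and
$r:=n_\ell/|X|^2-1$. We have $\tr\Gamma=n_\ell$, $\|\Gamma\|_\op\le2G$ and
$\|\Gamma-I\|_\op\le4\|f\|_\infty$. By \eqref{A},
\[
\E Q=\nu,\qquad|\nu|\le C\ell\|f\|_\infty,\qquad
\Var Q=2\tr(A\Gamma A\Gamma)=4\ell+O(K+\ell\|f\|_\infty).
\]
At least $n_\ell/(4G)$ eigenvalues of $\Gamma$ are not less than $1/2$. So
$2|X|^2$ dominates a chi-square variable with that many degrees of freedom, and
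$\E(n_\ell/|X|^2)^{16}\le C$. All $L^p$ norms, $2\le p<\infty$, of a Gaussian
polynomial of degree two are comparable \citep[Theorem~5.10]{Jan}. By H\"older's
inequality,
\[
\|r\|_{L^8}\le C/\sqrt\ell,\qquad\|Q-\nu\|_{L^8}\le C\sqrt\ell,\qquad
\|Qr\|_{L^4}\le C(1+|\nu|/\sqrt\ell).
\]
These bounds give \eqref{mean}. They also give
\begin{equation}\label{mom}
\E(c\T\xi_\ell)^4\le C\ell^2,\qquad
\|\Sigma_\ell-4\ell I\|_\op\le C\bigl(\sqrt{K\ell}+\ell\|f\|_\infty\bigr).
\end{equation}
In particular $\|\Sigma_\ell\|_\op\le C\ell$. Then \eqref{var} follows from
independence and the identity
\[
\Var S^{(2)}=\frac1{4M^2|w|^2}\sum_{\ell\ne\ell'}\tr(W\Sigma_\ell W\Sigma_{\ell'}).
\]

Along the stated sequences, $\|\sum_\ell\Sigma_\ell-2MI\|_\op=o(M)$ by
\eqref{mom}. The omitted terms $\ell=\ell'$ of the last sum total $O(L^3K)$. Hence
$\Var S^{(2)}\to1$.

Put $\Xi_\ell:=\sum_{\ell'<\ell}\xi_{\ell'}$. Then $S^{(2)}$ is the sum of the
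martingale differences $d_\ell:=\xi_\ell\T W\Xi_\ell/(\sqrt2M|w|)$. For a symmetric
matrix $\Omega$, \eqref{mom} gives
\[
\Var(\Xi_\ell\T\Omega\,\Xi_\ell)
=\sum_{i<\ell}\Var(\xi_i\T\Omega\xi_i)
+4\sum_{i<j<\ell}\tr(\Omega\Sigma_i\Omega\Sigma_j)
\le C\|\Omega\|_\op^2(L^3K^2+L^4K).
\]
Take $\Omega=W\Sigma_\ell W$ and add the standard deviations over $\ell$. The sum
of the conditional variances of the $d_\ell$ is then seen to have standard
deviation $O(L^{-1/2}+K^{-1/2})$, so it tends to one in probability. The choice
$\Omega=I$ gives $\E|\Xi_\ell|^4\le CL^4K^2$, and hence
$\sum_\ell\E d_\ell^4\le C/L$. These are the variance and Lyapunov conditions of
the martingale central limit theorem \citep[Corollary~3.1]{HH}.
\end{proof}

From now on, constants may depend on $s$ and $R$.

\begin{lemma}\label{lem5}
Let $g=1+f\in\mathcal G(\rho)$, where $\rho\ge\max(RK^{-s},1/L)$. Let
$\beta:=\beta(v,v_0)\le1/K$, and let $K$ be sufficiently large. Then
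Lemma~\ref{lem4} applies, $\max_\ell|\mu_\ell|\le CL\|f\|$, and
\[
\E S=\frac{L^2}{2\sqrt2|w|}
\Bigl(\sum_{k=1}^Kw_k\theta_k^2+O(\Delta\|f\|^2)\Bigr),\qquad
\Delta:=\sqrt{\frac KL}+K\beta+\frac1{L\rho}.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_k|\theta_k|\le C$. Splitting this sum at
$K$ also gives
\begin{equation}\label{l1}
\sum_k|\theta_k|\le\sqrt K\|f\|+CRK^{1/2-s}\le C\sqrt K\|f\| .
\end{equation}
Write $f=f_1+f_2$, where $f_1$ contains the frequencies $k<\ell$. Apply
\eqref{gram} to $f_1$, and to each block $2^j\ell\le k<2^{j+1}\ell$ of $f_2$. This
gives
\[
\|f_1\|_{(\ell)}\le C\sqrt\ell\|f\|,\qquad
\|f_2\|_{(\ell)}\le CR\sum_{j\ge0}(2^j\ell)^{1/2-s}
\le C\min\bigl(1,\sqrt K\|f\|\bigr).
\]
By \eqref{orth},
$|\bar g_\ell-1|\le|f_1(1)|/n_\ell+\|f_2\|_{(\ell)}/\sqrt{n_\ell}\le C/\sqrt\ell$.
So Lemma~\ref{lem4} applies.

Let $|c|=1$ and $\vartheta:=(\theta_1,\dots,\theta_K)\T$. By \eqref{orth} and
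\eqref{l1},
\[
\tr\bigl(A_\ell(c,v_0)f_1(J_{v_0}/\ell)\bigr)
=2\ell\,c\T\vartheta+(1-n_\ell^{-1})h_c(1)f_1(1)
=2\ell\,c\T\vartheta+O(K\|f\|).
\]
Replacing $f_1$ by $f$ changes this trace by at most
$\|A\|_\F\|f_2\|_{(\ell)}\le C\sqrt{K\ell}\|f\|$. Replacing $A_\ell(c,v_0)$ by
$A_\ell(c,v)$ then changes it by at most
$CK\beta\sqrt\ell\|f\|_{(\ell)}\le CK\beta\ell\|f\|$, by \eqref{lip}. In particular
$|\nu|\le C\ell\|f\|$, and \eqref{mean} yields
\[
|\mu_\ell-2\ell\vartheta|\le C\bigl(1+\sqrt{K\ell}\|f\|+K\beta\ell\|f\|\bigr)
\le C\Delta L\|f\| .
\]
As $\Delta\le3$, it follows that $|\mu_\ell|\le CL\|f\|$ and
\[
\sum_{\ell\ne\ell'}\mu_\ell\T W\mu_{\ell'}
=M^2\vartheta\T W\vartheta+O(\Delta L^4\|f\|^2)+O(L^3\|f\|^2).
\]
Finally, $1/L\le\Delta$ and $M=L^2(1+O(\Delta))$.
\end{proof}

The lemma will be used in the following form. Suppose that $L\rho\to\infty$,
$K\sim K_\rho\to\infty$, $K\beta\le1$, $t\ge s$ and $t\to s$. Its conditions then
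hold for large $L$, because $RK_\rho^{-s}=\rho/\sqrt{4s+1}$. Since
$w_k\ge1-(k/K)^{2s}$, every $g\in\mathcal G(\rho)$ satisfies
\[
\sum_{k\le K}w_k\theta_k^2\ge\|f\|^2-R^2K^{-2s}
\ge\Bigl(\frac{4s}{4s+1}-o(1)\Bigr)\|f\|^2 .
\]
Also,
\begin{equation}\label{w}
\frac{|w|^2}K\to\int_0^1(1-x^{2s})^2dx=\frac{8s^2}{(2s+1)(4s+1)} .
\end{equation}
Put $U:=u_L(\rho)\|f\|^2/\rho^2\ge u_L(\rho)$. By \eqref{Ku}, \eqref{var} and
Lemma~\ref{lem5}, uniformly over $\mathcal G(\rho)$,
\begin{equation}\label{power}
\E S\ge(1-C\Delta-o(1))U,\qquad\Var S^{(1)}\le CU/\sqrt K,\qquad\Var S^{(2)}\le C .
\end{equation}

\medskip\noindent\textbf{Power for a known axis.}
In the setting of Theorem~\ref{th2}, take $v=v_0$, $t=s$ and $K\sim K_{\rho_L}$.
Then $K\asymp L^{4/(4s+1)}=o(L)$ and $\Delta\to0$. Under $H_0$ all $\mu_\ell$
vanish, so $S=S^{(2)}\Rightarrow\mathcal N(0,1)$. Reject $H_0$ when $S$ exceeds its
null $(1-\alpha)$-quantile, which tends to $z_\alpha$.

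Take any sequence $g_L\in\mathcal G(\rho_L)$. On passing to a subsequence, either
$U\to\infty$ or $U$ is bounded. In the first case the power tends to one, by
\eqref{power} and Chebyshev's inequality. In the second case \eqref{l1} gives
$\|f\|_\infty\le CK^{1/2-s}\to0$. Then $S^{(2)}\Rightarrow\mathcal N(0,1)$,
$S^{(1)}\to0$ in probability and $\liminf\E S\ge u$. Hence the guaranteed power is
at least $\Phi(u-z_\alpha)-o(1)$. The opposite bound is proved in
Section~\ref{sec43}.

\subsection{Scan test}\label{sec42}

\noindent\textbf{Construction of the test.}
For $L\ge16$, let
\begin{align*}
\mathcal K_L&:=\bigl\{\lfloor e^{-j/\log L}L/2\rfloor:j=0,1,\dots\bigr\}
\cap\bigl[e^{\sqrt{\log L}},\infty\bigr),\\
\mathcal T_L&:=\bigl\{1/2+j/\log L:j=0,\dots,\lfloor\log^2L\rfloor\bigr\}.
\end{align*}
For each $K$, fix a set $\mathcal V_K$ of at most $CK^2\log^2L$ axes such that
every axis is within the angle $1/(K\log L)$ of one of them. Put
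\[
\tau_K:=\begin{cases}2\sqrt{\log K},&K\le L/\log\log L,\\
\log K,&\text{otherwise},\end{cases}\qquad
\mathcal S_L:=\max_{K\in\mathcal K_L}\ \max_{t\in\mathcal T_L}\
\max_{v\in\mathcal V_K}\frac{S_{K,t}(v)}{\tau_K}.
\]
The null law of $\mathcal S_L$ does not depend on the spectrum. Let $q_L$ be its
$(1-\alpha)$-quantile. The test
\[
\psi_L:=\one\{\mathcal S_L>q_L\}
\]
has level $\alpha$.

Fix $\varepsilon>0$ and apply Lemma~\ref{lem3} with
$x=2(1+\varepsilon)\sqrt{\log K}$. For $K\in\mathcal K_L$ with
$K\le L/\log\log L$, the quantity $\delta$ tends to zero uniformly. For the
remaining $K$ it is bounded. So $(1+C\delta)x\le(1+2\varepsilon)\tau_K$ for all
$K\in\mathcal K_L$ when $L$ is large. The union bound gives
\begin{equation}\label{scan}
\Pp_0(\mathcal S_L>1+2\varepsilon)
\le C\log^4L\sum_{K\in\mathcal K_L}K^{2-2(1+\varepsilon)^2}
\le C(\log L)^6e^{-4\varepsilon\sqrt{\log L}}\to0 .
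\end{equation}
Therefore $q_L\le1+o(1)$.

\medskip\noindent\textbf{Power and consistency of the scan test.}
We now prove the assertions of Theorem~\ref{th1} about $\psi_L$. In each case $v$
is the element of $\mathcal V_K$ closest to the true axis, so that
$K\beta\le1/\log L$. In cases (a) and (b) we choose $K\in\mathcal K_L$ with
$K\sim K_\rho$, and $t\in\mathcal T_L$ with $s\le t\le s+1/\log L$.

(a) Let $\rho=(1+\varepsilon)\rho_L^*$. Since $s\ge3/4$,
\begin{equation}\label{Korder}
K_\rho\asymp(L^4/\log L)^{1/(4s+1)}\le L(\log L)^{-1/4}.
\end{equation}
Thus $\Delta\to0$ and $\tau_K^2=4\log K\sim u_L(\rho_L^*)^2$. Also,
$U\ge u_L(\rho)\ge(1+\varepsilon)^2u_L(\rho^*_L)\to\infty$. By \eqref{power} and
Chebyshev's inequality, $S>(1+\varepsilon)\tau_K$ with probability tending to one,
uniformly over the alternatives. On this event $\psi_L=1$ for large $L$.

(b) Let $\rho=a_2L^{-s}$. Then $K_\rho/L=(R\sqrt{4s+1}/a_2)^{1/s}$. Choose $a_2$ so
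large that this ratio is below $1/4$ and that eventually $C\Delta\le1/2$ in
\eqref{power}. Now $U\ge u_L(\rho)\asymp L^{3/2-2s}$, while $\tau_K\le\log L$.
Hence $S/\tau_K\to\infty$ in probability, uniformly over the alternatives.

(c) As $g$ is not constant, $\theta_k:=\int_0^1g\phi_k\ne0$ for some $k\ge1$. Take
$t=1/2$ and $K=\min\mathcal K_L$, so that $K\to\infty$ and $K=L^{o(1)}$. By the
convergence of Riemann sums, $\bar g_\ell\to1$ and
$\sum_m(\phi_kg)(m/\ell)=2\ell\theta_k+o(\ell)$. By \eqref{lip} and \eqref{mean},
the $k$th coordinate of $\mu_\ell$ is $2\ell\theta_k+o(\ell)$, uniformly in
$\ell>K$ and in the axis. Since $w_k\to1$ and $|\mu_\ell|\le C\ell$, the mean $\E S$
is at least a positive multiple of $L^2/\sqrt K$. By \eqref{var},
$\Var S=O(L^2/K)$. So again $S/\tau_K\to\infty$ in probability.

\medskip\noindent\textbf{Monte Carlo calibration.}
The calibration of \citet{KO} extends to $\mathcal S_L$, provided that whole
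multipoles are simulated instead of their normalised powers. Draw $T_1,\dots,T_L$
as independent standard Gaussian vectors, and repeat this $N_0$ times to obtain
$\mathcal S_L^{(1)},\dots,\mathcal S_L^{(N_0)}$. By exchangeability,
\[
\widehat p:=\frac{1+\#\{i:\mathcal S_L^{(i)}\ge\mathcal S_L\}}{1+N_0}
\]
is a valid $p$-value. In all three cases above, $\mathcal S_L$ exceeds a constant
larger than one with probability tending to one. By \eqref{scan}, the test
$\one\{\widehat p\le\alpha\}$ therefore also satisfies Theorem~\ref{th1}, for any
fixed $N_0\ge1/\alpha$.

\subsection{Optimality of the tests}\label{sec43}

Fix any spectrum. After rescaling, we may assume that $C_\ell=1$ for $\ell\le L$.
The test that rejects with probability $\alpha$ regardless of the data has power
$\alpha$. So only upper bounds on the power remain to be proved.

\medskip\noindent\textbf{Rough modulations.}
Let $1/2<s<3/4$. Take a smooth function $\varphi$ with support in $(0,1)$,
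$\int\varphi=0$ and $\|\varphi\|=1$. Put $f(x):=a_1L^{1/2-s}\varphi(L|x|)$. Then
$\|f\|=a_1L^{-s}$, and H\"older's inequality gives
\[
\sum_kk^{2s}\theta_k^2\le\|f\|^{2-2s}(\|f'\|/\pi)^{2s}
=a_1^2(\|\varphi'\|/\pi)^{2s}.
\]
Thus $1+f\in\mathcal G(a_1L^{-s})$ for small $a_1$ and large $L$. No fraction
$m/\ell$ with $\ell\le L$ lies in $(0,1/L)$, so the data have exactly their null
law. This completes the proof of Theorem~\ref{th1}(b).

\medskip\noindent\textbf{Prior distribution of the modulation.}
In the rest of the section, $\rho$ is either $(1-\varepsilon)\rho_L^*$ with
$s\ge3/4$, or the sequence in Theorem~\ref{th2}. Write $u_L=u_L(\rho)$. In both
cases (see \eqref{Korder}),
\[
C^{-1}\le u_L\le C\sqrt{\log L},\quad K_\rho=L^{4/(4s+1)+o(1)},\quad
K_\rho=o(L),\quad\rho\le L^{-3/4+o(1)} .
\]
Let $\gamma:=1/\log L$, $K:=\lfloor(1-\gamma)^{1/s}K_\rho\rfloor$, and
\[
\sigma_k^2:=(1+\gamma)\frac{2s+1}{2s}\,\frac{\rho^2}K\bigl(1-(k/K)^{2s}\bigr),
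\qquad D:=\operatorname{diag}(\sigma_1,\dots,\sigma_K).
\]
Take $\eta\sim\mathcal N(0,I_K)$, $\theta:=D\eta$ and $f:=h_\theta$. Up to factors
$1+O(1/K)$,
\[
\E|\theta|^2=(1+\gamma)\rho^2,\qquad
\E\sum_kk^{2s}\theta_k^2=(1+\gamma)(1-\gamma)^2R^2 .
\]
Both sums have relative standard deviation $O(K^{-1/2})=o(\gamma)$. Put
$b:=L^{-0.7}$. By \eqref{nik} with $p=11$,
\[
\Pp(\|f\|_\infty>b)\le CK(\rho/b)^{22}\le L^{-0.1+o(1)} .
\]
Hence the event $\mathcal A:=\{1+f\in\mathcal G(\rho),\ \|f\|_\infty\le b\}$ has
probability tending to one. Let $\mathsf Q$ be the law of $\eta$ conditioned on
$\mathcal A$. Note that $L^2b^3\to0$.

Let $\mathcal L_{\eta,v}$ be the likelihood ratio of the modulation $1+f$ about $v$
with respect to $\Pp_0$. Put $\Lambda_v:=\int\mathcal L_{\eta,v}\,\mathsf Q(d\eta)$,
and let $\overline\Pp_v$ be the corresponding joint law of $\eta$ and the data.
Define
\[
H(v,v'):=\tfrac12DB(v,v')D,\qquad H:=H(v,v).
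\]
By \eqref{Ku} and \eqref{w}, $L^4\sum_k\sigma_k^4\sim8u_L^2$ and
$L^2\max_k\sigma_k^2\le Cu_L/\sqrt K$. Lemma~\ref{lem2} therefore gives
\begin{equation}\label{H}
\tr H^2\sim2u_L^2,\quad\|H\|_\op\to0,\quad b\tr H\le CbL^2\rho^2\to0,\quad
\|H(v,v')\|_\F^2\le\frac{Cu_L^2\log K}{K\beta(v,v')} .
\end{equation}

\begin{lemma}\label{lem6}
Uniformly over pairs of axes with $\|H(v,v')\|_\op\le1/2$,
\[
\E_0(\Lambda_v\Lambda_{v'})\le(1+o(1))\det\bigl(I-H(v,v')\T H(v,v')\bigr)^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $\eta,\eta'\in\mathcal A$, put $F_\ell=h_{D\eta}(J_v/\ell)$ and
$F_\ell'=h_{D\eta'}(J_{v'}/\ell)$. Their operator norms are at most $b$. Direct
Gaussian integration, as in \citet{CM}, and the power series of the logarithm give
\[
\E_0(\mathcal L_{\eta,v}\mathcal L_{\eta',v'})
=\prod_{\ell=1}^L\det(I-F_\ell F_\ell')^{-1/2}
=\exp\bigl(\eta\T H(v,v')\eta'+O(L^2b^4)\bigr).
\]
Bound $\mathsf Q$ by $\Pp(\mathcal A)^{-1}$ times the standard Gaussian law, and
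integrate over $\eta$ and $\eta'$.
\end{proof}

The second moment alone would lose a constant factor. To truncate it, we need the
typical size of $\Lambda_v$ under the alternative.

\begin{lemma}\label{lem7}
Under $\overline\Pp_v$, one has $\log\Lambda_v\le\frac14\tr H^2+O_P(u_L)$.
\end{lemma}

\begin{proof}
In a real orthonormal basis adapted to $v$, the data are $X_i=(1+f_i)^{1/2}Z_i$,
where $i=(\ell,m)$ takes $L(L+2)$ values. The $Z_i$ are independent standard normal
variables, independent of $\eta$. Here $f_i=f(m/\ell)=p_i\T\eta$, with
$p_i:=(\sigma_k\phi_k(m/\ell))_{k\le K}$, and $H=\frac12\sum_ip_ip_i\T$. Define
\[
z:=\frac12\sum_i(X_i^2-1)p_i,\qquad
\widehat{\mathcal L}_\eta:=\exp\bigl(\eta\T z-\tfrac12\eta\T H\eta\bigr),\qquad
\widehat\Lambda:=\int\widehat{\mathcal L}_\eta\,\mathsf Q(d\eta).
\]
At the value of $\eta$ that generated the data,
\begin{align*}
\log\frac{\mathcal L_{\eta,v}}{\widehat{\mathcal L}_\eta}
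&=\frac12\sum_i\Bigl(f_i+\frac{f_i^2}2-\log(1+f_i)-f_i^2Z_i^2\Bigr)\\
&=-\frac12\sum_if_i^2(Z_i^2-1)+O(L^2b^3)=o_P(1).
\end{align*}
No approximation at other values of $\eta$ is needed, because
\[
\overline\E_v\Bigl(\frac{\widehat{\mathcal L}_\eta}{\mathcal L_{\eta,v}}\,
\frac{\Lambda_v}{\widehat\Lambda}\Bigr)
=\E_0\int\widehat{\mathcal L}_\eta\frac{\Lambda_v}{\widehat\Lambda}\,
\mathsf Q(d\eta)=\E_0\Lambda_v=1 .
\]
By Markov's inequality, $\log\Lambda_v\le\log\widehat\Lambda+O_P(1)$. With
$\Omega:=(I+H)^{-1}$, Gaussian integration gives
\[
\log\widehat\Lambda\le\tfrac12z\T\Omega z-\tfrac12\log\det(I+H)+o(1).
\]

Write $z=H\eta+\xi$, where $\xi:=\frac12\sum_i(1+f_i)(Z_i^2-1)p_i$. Given $\eta$,
the vector $\xi$ is centred and its covariance matrix is at most $(1+b)^2H$. We
bound the three parts of $z\T\Omega z$ using \eqref{H}. First,
\[
\eta\T H\Omega H\eta=\tr(H^2\Omega)+O_P(u_L)
\]
under the Gaussian law, and hence under $\mathsf Q$. Second, $\eta\T H\Omega\xi$ is
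centred and has variance at most $C\tr H^3\le Cu_L^2$. Third, given $\eta$, the
variable $\xi\T\Omega\xi$ is a quadratic form in the independent centred variables
$Z_i^2-1$. Its mean is at most $(1+b)^2\tr(H\Omega)=\tr(H\Omega)+o(1)$, and its
variance is at most $C\tr H^2$. Since $H^2\Omega+H\Omega=H$, we obtain
$z\T\Omega z\le\tr H+O_P(u_L)$. It remains to use
$\tr H-\log\det(I+H)\le\frac12\tr H^2$.
\end{proof}

\medskip\noindent\textbf{Lower bound for an unknown axis.}
Let $\rho=(1-\varepsilon)\rho_L^*$. Then $u_L^2\le(4-4\varepsilon+o(1))\log K$. By
Lemma~\ref{lem7} and \eqref{H},
\begin{equation}\label{trunc}
\overline\Pp_v(\Lambda_v\le K^{2-\varepsilon})\to1 .
\end{equation}
By rotational invariance, this probability does not depend on $v$.

Choose a maximal set of axes $v_1,\dots,v_N$ with pairwise angles at least
$(\log K)^3/K$. A covering argument gives $N\ge K^2/(C\log^6K)$. For $i\ne j$,
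\eqref{H} shows that $\|H(v_i,v_j)\|_\F^2\le C/\log K$. By Lemma~\ref{lem6},
$\E_0(\Lambda_{v_i}\Lambda_{v_j})\le1+o(1)$ uniformly in $i\ne j$.

We apply the truncated second moment method, see \citet{IS}. Put
\[
\Lambda:=\frac1N\sum_{j=1}^N\Lambda_{v_j},\qquad
\widetilde\Lambda:=\frac1N\sum_{j=1}^N\Lambda_{v_j}
\one\{\Lambda_{v_j}\le K^{2-\varepsilon}\}.
\]
By \eqref{trunc}, $\E_0|\Lambda-\widetilde\Lambda|\to0$, and so
$\E_0\widetilde\Lambda\to1$. Moreover,
\[
\E_0\widetilde\Lambda^2\le K^{2-\varepsilon}/N+1+o(1)=1+o(1).
\]
Thus $\E_0|\Lambda-1|\to0$. Now $\Lambda$ is the likelihood ratio of a mixture of
admissible alternatives. The guaranteed power of any test $\psi$ of level $\alpha$
is therefore at most $\E_0(\psi\Lambda)\le\alpha+o(1)$. This completes the proof of
Theorem~\ref{th1}.\qed

\medskip\noindent\textbf{Lower bound for a known axis.}
Let $u_L\to u\in(0,\infty)$. Lemma~\ref{lem6} and \eqref{H} give
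$\limsup\E_0\Lambda_v^2\le e^{u^2}$.

Let $S=S_{K,s}(v)$, with $K$ as in the prior, and let $Z\sim\mathcal N(0,1)$. Under
$\Pp_0$, $S\Rightarrow Z$. Under $\mathsf Q$, both $\|f\|/\rho$ and
$\sum_kw_k\theta_k^2/\sum_kw_k\sigma_k^2$ tend to one in probability. As
$\sigma_k^2$ is proportional to $w_k$,
\[
\frac{L^2}{2\sqrt2|w|}\sum_kw_k\sigma_k^2
=\Bigl(\frac{L^4}8\sum_k\sigma_k^4\Bigr)^{1/2}\to u .
\]
Apply Lemmas~\ref{lem4} and~\ref{lem5} conditionally on $\eta\in\mathcal A$. The
normal limit in Lemma~\ref{lem4} holds along every sequence, and so uniformly on
$\mathcal A$. It follows that $S\Rightarrow Z+u$ under $\overline\Pp_v$.

Put $r(x):=e^{ux-u^2/2}$ and $r_a:=\min(r,a)$ for $a>0$. Then $\E r(Z)^2=e^{u^2}$
and
\[
\E_0\bigl(\Lambda_vr_a(S)\bigr)\to\E r_a(Z+u)=\E\bigl(r(Z)r_a(Z)\bigr).
\]
Expanding the square gives
\[
\limsup_{L\to\infty}\E_0\bigl(\Lambda_v-r_a(S)\bigr)^2
\le\E\bigl(r(Z)-r_a(Z)\bigr)^2,
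\]
and the right side tends to zero as $a\to\infty$. With $\kappa:=r(z_\alpha)$, every
test $\psi$ of level $\alpha$ therefore satisfies
\[
\E_0(\psi\Lambda_v)\le\kappa\alpha+\E_0(\Lambda_v-\kappa)_+
\to\kappa\alpha+\E(r(Z)-\kappa)_+=\Phi(u-z_\alpha).
\]
Together with Section~\ref{sec41}, this proves Theorem~\ref{th2}.\qed

\section{Conclusion}\label{sec5}

Diagonal anisotropy can be tested from one realisation without specifying its
axis. A scan of weighted score statistics has a guaranteed level and is consistent
against all continuous modulations. It attains the minimax separation rate over
every Sobolev ball with $s>1/2$, and the exact constant \eqref{rho} when
$s\ge3/4$. Below $s=3/4$, the rate is determined by the gaps between the observed
ratios $m/\ell$. For a known axis and $s>3/4$, the limit of the minimax power is
$\Phi(u-z_\alpha)$.

Several questions remain open. We have not determined the constant for $s<3/4$, the
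known-axis power at $s=3/4$, or the power inside the critical window around
$\rho_L^*$. The results concern full-sky Gaussian data, and no numerical study was
carried out. Applications to CMB maps would also need to account for masks and
anisotropic noise.

\end{document}
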